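# A SHORT PROOF OF THE OPTIMAL PREORDERING THEOREM FOR THE GENERALIZED PAV ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotonic regression (MR) is a weighted least-squares problem whose constraints are given by the edges of a directed acyclic graph. The generalized Pool-Adjacent-Violators (GPAV) algorithm solves it approximately by treating the nodes in a topological order. Burdakov, Grimvall and Sysoev [*J. Comput. Math.*, **24** (2006), 771–790] proved that the result is exact if the order follows the blocks of the optimal solution by ascending value. We give a short, self-contained proof of their theorem, which uses neither optimality conditions nor the block structure of the optimal solution. It rests on one inequality: for any topological order, the GPAV solution fits the data at least as well as every vector that is nondecreasing along that order. The same argument characterizes the runs of GPAV that end at the optimum.

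*Mathematics subject classification:* 90C20, 90C35, 62G08.

*Key words:* Monotonic regression, Least distance problem, Pool-adjacent-violators algorithm, Topological order.

## 1. Introduction

Let $G(N,E)$ be a directed acyclic graph with the nodes $N=\{1,\ldots,n\}$. Each node $i$ carries an observed value $Y_i\in R$ and a weight $w_i>0$. The monotonic regression (MR) problem is

$$
\begin{array}{ll}
\min & \varphi(u)=\sum_{i=1}^n w_i(u_i-Y_i)^2\\
\text{s.t.} & u_i\le u_j\quad \forall (i,j)\in E .
\end{array}
\tag{1.1}
$$

We write $\langle a,b\rangle=\sum_i w_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$, so that $\varphi(u)=\|u-Y\|^2$. The problem thus asks for the point of a closed convex cone nearest to $Y$. We denote this unique point by $u^*$. For its role in statistics, see [2, 8].

If the constraints form a chain,

$$
u_1\le u_2\le\ldots\le u_n, \tag{1.2}
$$

the Pool-Adjacent-Violators (PAV) algorithm [1] finds $u^*$ in linear time [5]. For general graphs, there are methods based on minimum cuts [6] and interior points [7], among others (see also [9]).

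The GPAV algorithm of Burdakov, Sysoev, Grimvall and Hussian [4] carries the pooling idea over to general graphs. It makes a single pass through the nodes in a topological order and returns a feasible point, which depends on the order and may differ from $u^*$. Burdakov, Grimvall and Sysoev [3, Theorem 3.1] proved that it returns $u^*$ for a class of orders which they call optimal, and which is never empty.

Their proof, the only one known to us, has three stages. The Karush-Kuhn-Tucker conditions split (1.1) into sub-problems, one for each block of $u^*$. A three-part lemma describes the behavior of GPAV on a single such block. An induction over the blocks then shows that the sub-problems do not interfere with each other during the run. The proof also relies on two basic properties of GPAV: its output is feasible, and the value of a treated node never increases from one iteration to the next.

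We show that these two properties suffice, so that all three stages can be dropped. The properties imply that, for any topological order, the GPAV solution $u$ satisfies

$$
\varphi(v)\ \ge\ \varphi(u)+\|v-u\|^2\qquad\text{whenever } v_1\le\ldots\le v_n. \tag{1.3}
$$

For an optimal order one can take $v=u^*$, and this gives $u=u^*$.

The two properties are stated in [3, Section 2]. We prove them in full, so no outside result is used. The last step toward (1.3) is the classical test for a projection onto a convex cone [2, 8]. A close relative of (1.3) is known in another setting. Wuille's post-linearization procedure for dependency graphs of Bitcoin transactions [10] merges groups along a topological order much as GPAV does, and it never worsens the cumulative-sum diagram of the given order. Our contribution is the direct derivation of (1.3) for GPAV and the resulting proof of the theorem.

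Section 2 describes the algorithm and establishes its two basic properties. In Section 3, we prove (1.3) and the theorem. Section 4, which is not needed for the theorem, records two by-products for other orders. Section 5 contains the conclusions.

## 2. GPAV Algorithm and Its Basic Properties

Let the nodes be numbered in a topological order, that is, $i<j$ for all $(i,j)\in E$. The algorithm maintains a partition of $N$ into *blocks*. A block whose largest node is $k$ is denoted by $B_k$, and its *value* is the weighted mean

$$
U_k=\frac{\sum_{i\in B_k}w_iY_i}{\sum_{i\in B_k}w_i}.
$$

The partition defines the *current vector* $u$ by $u_i=U_k$ for $i\in B_k$. Hence, for every block,

$$
\sum_{i\in B_k}w_i(u_i-Y_i)=0. \tag{2.1}
$$

A block $B_j\ne B_k$ is *adjacent* to $B_k$ if some edge leads from a node of $B_j$ to a node of $B_k$.

**Algorithm GPAV.**

> Start with the blocks $B_i=\{i\}$, $i\in N$.
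>
> For $k=1,\ldots,n$, do:
>
> > While some block adjacent to $B_k$ has a value $\ge U_k$, do:
> >
> > > Choose a block $B_j$ of largest value among those adjacent to $B_k$.
> > >
> > > Let $B_k$ *absorb* $B_j$: replace the two blocks by their union, named $B_k$.
>
> Return the current vector.

Ties may be broken arbitrarily. Let $u^{(k)}$ be the current vector after iteration $k$. Thus $u^{(0)}=Y$, and $u^{(n)}$ is the GPAV solution. Since the order is topological, iteration $k$ starts with $B_k=\{k\}$ and involves only the nodes $1,\ldots,k$.

**Lemma 2.1.** *For any topological order and any $k=1,\ldots,n$:*

(i) *$u^{(k)}_i\le u^{(k-1)}_i$ for all $i<k$;*

(ii) *$u^{(k)}_i<u^{(k)}_j$ for every edge $(i,j)$ with $j\le k$ whose ends lie in different blocks after iteration $k$.*

*In particular, the GPAV solution is feasible in (1.1).*

*Proof.* We use induction on $k$, starting from $k=0$, where both assertions are void. During iteration $k$, the blocks other than $B_k$ do not change until they are absorbed.

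Suppose that $B_k$ absorbs $B_j$. A block adjacent to the union was adjacent to $B_k$ or to $B_j$. In the first case its value is at most $U_j$ by the choice of $j$. In the second case its value is less than $U_j$ by (ii) for $k-1$. So the blocks are absorbed in nonincreasing order of their values. The last absorption, if there is any, averages the smallest of these values with a value that does not exceed it. The final $U_k$ is therefore at most the value of every absorbed block, which proves (i).

Now take an edge $(i,j)$ as in (ii). If $j\in B_k$, the required inequality holds because the while-loop has stopped. Otherwise $i<j<k$, and (i) together with (ii) for $k-1$ gives

$$
u_i^{(k)}\le u_i^{(k-1)}<u_j^{(k-1)}=u_j^{(k)}. \qquad\square
$$

**Remark 2.1.** In [3], adjacency is stored in lists, which are merged and relabeled at each absorption. These updates reproduce the relation defined above, provided that no edge leads from $B_k$ to the block $B_j$ being absorbed. No such edge exists. It cannot start at $k$, since the order is topological. Nor can it start in a block absorbed earlier in the iteration, since that block had a value at least $U_j$, contrary to (ii) for $k-1$. The two descriptions therefore define the same algorithm.

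## 3. Optimal Topological Order

The theorem will follow from inequality (1.3), which we now prove.

**Lemma 3.1.** *Let $u$ be the GPAV solution for any topological order, and let $v_1\le\ldots\le v_n$. Then*

$$
\varphi(v)\ge\varphi(u)+\|v-u\|^2 .
$$

*Proof.* By (2.1), the sum $\sum_i w_iu_i^{(k)}$ does not depend on $k$. We may therefore subtract the constant $v_k$ from all components of $v$ to get

$$
\langle u^{(k)}-u^{(k-1)},\,v\rangle=\sum_{i<k}w_i\big(u_i^{(k)}-u_i^{(k-1)}\big)(v_i-v_k)\ \ge\ 0. \tag{3.1}
$$

The terms with $i\ge k$ are omitted because they vanish. In the remaining terms, both differences are nonpositive, the first by Lemma 2.1(i).

Summing (3.1) over $k$ gives $\langle u-Y,v\rangle\ge0$. Since $u$ is constant on each block, (2.1) also gives $\langle u-Y,u\rangle=0$. Hence

$$
\varphi(v)-\varphi(u)-\|v-u\|^2=2\langle u-Y,\,v-u\rangle\ge0. \qquad\square
$$

We call a topological order *optimal* if, in the corresponding numbering of the nodes,

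$$
u_1^*\le u_2^*\le\ldots\le u_n^*. \tag{3.2}
$$

Such an order always exists. Indeed, sort the nodes by the components of any feasible vector, and break ties by a fixed topological order. Every edge then points forward, so the new order is topological. Applied to $u^*$, this sorting yields (3.2).

The optimal orders of [3] are the topological orders that list the blocks of $u^*$ one after another by nondecreasing value. Since $u^*$ is constant on each of its blocks, all these orders satisfy (3.2). The following statement therefore contains [3, Theorem 3.1].

**Theorem 3.1.** *For every optimal order, the GPAV solution $u$ equals the optimal solution $u^*$ of problem (1.1).*

*Proof.* By Lemma 2.1, $u$ is feasible. By (3.2), Lemma 3.1 applies to $v=u^*$. Thus

$$
\varphi(u)\ \ge\ \varphi(u^*)\ \ge\ \varphi(u)+\|u^*-u\|^2 ,
$$

and so $u=u^*$. $\square$

As in [3], this is an existence result: an optimal order is defined through $u^*$, and the theorem offers no faster way to find one.

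## 4. Other Topological Orders

Lemma 3.1 does not require the order to be optimal, so it also gives guarantees for the orders used in practice.

**Corollary 4.1.** *Let $u$ be the GPAV solution for a topological order.*

(i) *The value $\varphi(u)$ is at most the minimum of $\varphi$ over the chain (1.2) defined by this order, that is, the value attained by the PAV algorithm.*

(ii) *If the order is obtained by sorting a feasible vector $v$ as in Section 3, then either $u=v$ or $\varphi(u)<\varphi(v)$.*

*Proof.* Apply Lemma 3.1 to the minimizer over the chain in (i), and to $v$ in (ii). $\square$

A closer look at (3.1) shows exactly when GPAV succeeds.

**Corollary 4.2.** *For any topological order, a run of GPAV returns $u^*$ if and only if $u_j^*\le u_k^*$ holds whenever $B_k$ absorbs $B_j$ in this run.*

*Proof.* If $B_k$ absorbs $B_j$, then $j$ and $k$ end in the same block. So $u=u^*$ implies $u_j^*=u_k^*$.

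Conversely, assume the stated condition. By induction on $k$, we have $u_i^*\le u_k^*$ for all nodes $i$ that belong to $B_k$ after iteration $k$. Only these nodes contribute to the sum in (3.1), so (3.1) holds for $v=u^*$. The rest of the proof of Lemma 3.1 and the proof of Theorem 3.1 apply unchanged. $\square$

For illustration, take the example of [3], with $Y=(8,7,0)$, unit weights and $E=\{(1,2),(1,3)\}$. Here $u^*=(4,7,4)$. The order $1,3,2$ is optimal, and GPAV returns $u^*$. In the order $1,2,3$, block $B_3$ absorbs $B_2=\{1,2\}$ although $u_2^*>u_3^*$, and GPAV returns $(5,5,5)$. Sorting this vector can reproduce the order $1,2,3$. Repeated use of Corollary 4.1(ii) therefore need not reach $u^*$.

## 5. Conclusions

Each iteration of GPAV preserves the weighted sum of the current values and increases none of the earlier ones. As a result, the GPAV solution is at least as close to the data as any vector that is nondecreasing along the chosen order. For an optimal order, $u^*$ is such a vector, and the theorem of Burdakov, Grimvall and Sysoev follows from the feasibility of the GPAV solution. The only facts about $u^*$ that enter the proof are that it is sorted and that no feasible point is closer to $Y$.
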